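\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{Diffusive systems and the singular values of\\ weighted Hankel operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted Hankel operators whose impulse response is the Laplace transform of a positive measure on the half-line. Abusaksaka and Partington characterized their boundedness for the weights $t^\alpha$, $\alpha>-1/2$. We determine every singular value to within absolute constant factors, for each weight $w$ such that $w(t)e^{-xt}$ is square-integrable for all $x>0$. For a class of regular weights that contains these powers, the answer is a Widom condition modified by a Blaschke product, and no other weight has this property. For regular weights we also obtain an estimate by orthogonal polynomials and, for compact operators, nearly optimal reduced-order models; these two results allow a constant factor in the index or degree.
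\end{abstract}

\section{Introduction}

This paper is about the individual singular values of the weighted Hankel operators attached to a diffusive system. These numbers limit the accuracy of reduced-order models. The first of them is the norm, so an estimate for all of them includes a criterion for boundedness.

Throughout, the impulse response is
\begin{equation}\label{eq:h}
h(t)=\int_0^\infty e^{-xt}\,d\mu(x)\qquad(t>0),
\end{equation}
where $\mu$ is a \emph{positive} Borel measure on $(0,\infty)$ and the integral is finite for all $t>0$. A \emph{weight} is a measurable function $w:(0,\infty)\to(0,\infty)$ such that
\[
\psi_x(t)=w(t)e^{-xt}
\]
belongs to $L^2(0,\infty)$ for every $x>0$. Following Abusaksaka and Partington \cite{AP}, whose measure is the reflection of ours, we consider the operator
\[
(\Gamma_{h,w}u)(t)=\int_0^\infty w(t)h(t+\tau)w(\tau)u(\tau)\,d\tau
\]
on $L^2(0,\infty)$. The choice $w=1$ gives the usual Hankel operator, and $w(t)=(\pi t)^{-1/4}$ gives the Glover operator $\Theta$ of \cite{GLP}. We write
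\[
\sigma_k=\sigma_k(\Gamma_{h,w})=\inf\{\|\Gamma_{h,w}-T\|:\rank T<k\},
\]
with $\sigma_k=\infty$ for all $k$ if the operator is unbounded.

The main theorem of \cite{AP} (Theorem 2.7 there) extends a result of Widom \cite{widom}. It says that, for $w(t)=t^\alpha$ with $\alpha>-1/2$, we have $\sigma_1<\infty$ if and only if
\[
\sup_{x>0}\ x^{-1-2\alpha}\mu([x,2x))<\infty .
\]
We shall see that this is the case $k=0$ of a formula for $\sigma_{k+1}$. For a finite set $\Lambda\subset(0,\infty)$ put
\[
B_\Lambda(s)=\prod_{\lambda\in\Lambda}\frac{s-\lambda}{s+\lambda},\qquad
n_\Lambda(x)=\sum_{\lambda\in\Lambda}\frac{x\lambda}{(x+\lambda)^2},\qquad
N_\Lambda(x)=1+n_\Lambda(x).
\]
Then, for the same weights,
\begin{equation}\label{eq:power}
\sigma_{k+1}\asymp\inf_{|\Lambda|\le k}\ \sup_{x>0}\
\frac{N_\Lambda(x)^{2\alpha}}{x^{1+2\alpha}}\int_{[x,2x)}B_\Lambda(y)^2\,d\mu(y).
\end{equation}
Here $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The constants in \eqref{eq:power} depend only on $\alpha$, and not on $k$ or $\mu$.

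Theorem \ref{thm:general} gives an estimate of the same accuracy for every weight, in terms of determinants. Theorem \ref{thm:main} identifies exactly the weights, called regular below, for which it reduces to the analogue of \eqref{eq:power}. For these weights Theorem \ref{thm:poly} removes the infimum over $\Lambda$, at the price of a constant factor in the index, and Theorem \ref{thm:reduce} constructs reduced-order models.

Earlier results are mostly of three kinds. There are criteria for boundedness, such as those of Bloom \cite{bloom} for the Laplace transform when one weight is doubling. There are criteria for the Schatten classes, due to Howland \cite{howland} and Luecking \cite{luecking}, and, for power weights and general $h$, to Janson and Peetre \cite{JP} and Aleksandrov and Peller \cite{AlP}. Finally, in the unweighted case there are decay rates under additional hypotheses \cite{widom,PY,BT}.

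Closest to our approach is the theory of $n$-widths. Melkman and Micchelli \cite{MM} showed that the widths of a totally positive kernel are attained by interpolation, and Lemma \ref{lem:nodes} adapts their argument. For $w=1$, formula \eqref{eq:power} is essentially known: it comes from combining Widom's theorem with the description of singular values by Blaschke products in \cite{AAK,FM}. We know of no earlier estimate, for a non-constant weight, that is accurate to a constant factor for every $k$ and every $\mu$. The main new ingredient is Proposition \ref{prop:diag}, which estimates the distance from an exponential to a span of exponentials in a weighted $L^2$ space, uniformly in the number and position of the exponents.

\section{Singular values of weighted Hankel operators}

\subsection{General weights}

Put $Zu(x)=\langle u,\psi_x\rangle$. If $u$ has compact support in $(0,\infty)$, then Fubini's theorem gives
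\[
\langle\Gamma_{h,w}u,u\rangle=\int|Zu|^2\,d\mu<\infty .
\]
By Fatou's lemma, $\Gamma_{h,w}$ is bounded if and only if $Z:L^2(0,\infty)\to L^2(\mu)$ is bounded, and then $\Gamma_{h,w}=Z^*Z$; compare \cite[Lemma 2.6]{AP}.

For a finite set $\Lambda\subset(0,\infty)$, let $P_\Lambda$ be the orthogonal projection onto $\{\psi_\lambda:\lambda\in\Lambda\}^\perp$, and let
\[
Q(\Lambda)=\sup_{\|u\|\le1}\int|ZP_\Lambda u|^2\,d\mu .
\]
The range of $P_\Lambda$ has a finite-dimensional complement consisting of compactly supported functions. Hence $Q(\Lambda)<\infty$ forces $\Gamma_{h,w}$ to be bounded, and the minimax principle gives, in all cases,
\begin{equation}\label{eq:minimax}
\sigma_{k+1}\le Q(\Lambda)\qquad\text{whenever }|\Lambda|\le k .
\end{equation}

We shall use the kernels
\[
K(x,y)=\int_0^\infty w(t)^2e^{-(x+y)t}\,dt,\qquad
K_\Lambda(x,y)=\langle P_\Lambda\psi_x,\psi_y\rangle .
\]
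Write $K\binom{X}{Y}$ for the determinant of $K$ with rows and columns indexed by the lists $X$ and $Y$. Since $K_\Lambda$ is a Schur complement,
\begin{equation}\label{eq:schur}
\det\big[K_\Lambda(x_i,y_j)\big]_{i,j=1}^r
=K\binom{\Lambda,x_1,\dots,x_r}{\Lambda,y_1,\dots,y_r}\Big/K\binom{\Lambda}{\Lambda}.
\end{equation}
The case $r=1$ expresses $K_\Lambda$ in terms of the Laplace transform of $w^2$. For $x,y\notin\Lambda$ we put
\[
\gamma(x,y)=\frac{|K_\Lambda(x,y)|}{\sqrt{K_\Lambda(x,x)K_\Lambda(y,y)}} .
\]
The following facts are standard consequences of total positivity.

\begin{lem}\label{lem:tp}
All minors of $K$ with increasing rows and columns are positive. For $x,y\notin\Lambda$ we have $B_\Lambda(x)B_\Lambda(y)K_\Lambda(x,y)>0$, and
\begin{equation}\label{eq:sub}
\gamma(x,z)\le\gamma(x,y)\gamma(y,z)\qquad(x\le y\le z,\quad x,y,z\notin\Lambda).
\end{equation}
\end{lem}

\begin{proof}
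For increasing lists, Andr\'eief's identity reads
\[
\det[K(x_i,y_j)]=\int_{t_1<\dots<t_r}\det[e^{-x_it_l}]\,\det[e^{-y_jt_l}]\prod_{l}w(t_l)^2\,dt .
\]
Both determinants in the integrand are non-zero, with sign $(-1)^{r(r-1)/2}$, so the integral is positive.

Sorting the rows and columns in \eqref{eq:schur} shows that its sign, for increasing lists outside $\Lambda$, is $\prod_i\sgn B_\Lambda(x_i)\prod_j\sgn B_\Lambda(y_j)$. Taking $r=1$ gives the second assertion. Taking $r=2$, with rows $(x,y)$ and columns $(y,z)$ where $x<y<z$, gives
\[
|K_\Lambda(x,z)|K_\Lambda(y,y)\le|K_\Lambda(x,y)|\,|K_\Lambda(y,z)|,
\]
which is \eqref{eq:sub}.
\end{proof}

We next reverse \eqref{eq:minimax}, as in \cite{MM}. We need the Gantmacher--Krein theorem \cite[Chap.~5]{pinkus}: a square matrix with all minors positive has simple positive eigenvalues, and a real eigenvector for the $(k+1)$th largest changes sign exactly $k$ times when its zero entries are discarded.

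\begin{lem}\label{lem:nodes}
Let $\Gamma_{h,w}$ be bounded, $k\ge0$ and $\varepsilon>0$. There is a set $\Lambda$ of $k$ points with $Q(\Lambda)\le2\sigma_{k+1}+\varepsilon$. If $\Gamma_{h,w}$ is compact, the factor $2$ may be omitted. If $\mu$ is supported in $[x_-,x_+]$, where $0<x_-<x_+<\infty$, then $\Lambda$ may be chosen in this interval.
\end{lem}

\begin{proof}
Suppose first that $\mu=\sum_{i=1}^r\mu_i\delta_{x_i}$, with $x_1<\dots<x_r$, all $\mu_i>0$ and $r>k$. The non-zero singular values are the eigenvalues of $[K(x_i,x_j)\mu_j]$. Let $v$ be a real eigenvector for $\sigma=\sigma_{k+1}$, and put $u=\sum_j\mu_jv_j\psi_{x_j}$. Then $Zu$ is real and continuous, and $Zu(x_i)=\sigma v_i$. At each of the $k$ sign changes of $v$, choose a zero of $Zu$ between the two corresponding points $x_i$. Let $\Lambda$ be the set of these zeros.

We have $P_\Lambda u=u$, and so
\[
\sum_jK_\Lambda(x_i,x_j)\mu_jv_j=\sigma v_i .
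\]
After replacing $v$ by $-v$ if necessary, $B_\Lambda(x_i)v_i\ge0$ for all $i$. Discard the indices with $x_i\in\Lambda$, whose rows and columns vanish. By Lemma \ref{lem:tp}, $(|v_i|)$ is a non-negative eigenvector of the strictly positive matrix $[\,|K_\Lambda(x_i,x_j)|\mu_j]$. By Perron's theorem, $\sigma$ is its spectral radius. This matrix is similar to $[\sqrt{\mu_i}\,K_\Lambda(x_i,x_j)\sqrt{\mu_j}\,]$, whose norm is $Q(\Lambda)$. Thus $Q(\Lambda)=\sigma_{k+1}$.

Now let $\mu$ be supported in $[x_-,x_+]$. The map $x\mapsto\psi_x$ is norm-continuous, so $\Gamma_{h,w}$ is a norm limit of operators of the preceding kind with atoms in this interval. Both $\sigma_{k+1}$ and $Q(\Lambda)$ change by at most the norm of a perturbation. Hence some $\Lambda\subset[x_-,x_+]$ has $Q(\Lambda)\le\sigma_{k+1}+\varepsilon$.

In general, let $\chi_r$ be the indicator function of $[1/r,r]$. Apply the last case to $\chi_r\mu$, whose singular values are at most those for $\mu$. We obtain a set $\Lambda$ with
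\[
Q(\Lambda)\le\sigma_{k+1}+\varepsilon/2+\|(1-\chi_r)Z\|^2 .
\]
For every finite-rank $T$ we have $\|(1-\chi_r)T\|\to0$, so the upper limit of the last term is at most $\|Z-T\|^2$. It is therefore at most $\sigma_{k+1}$, and it is zero when $Z$ is compact.
\end{proof}

It remains to estimate $Q(\Lambda)$ without any loss depending on $\Lambda$. Testing on the functions $P_\Lambda\psi_x$ leads to
\[
R(\Lambda)=\sup_{x\notin\Lambda}\ \frac1{K_\Lambda(x,x)}\int_0^\infty K_\Lambda(x,y)^2\,d\mu(y)
=\sup_{x\notin\Lambda}\int\gamma(x,y)^2\,d\varrho(y),
\]
where $d\varrho(y)=K_\Lambda(y,y)\,d\mu(y)$, a measure with no mass on $\Lambda$.

\begin{thm}\label{thm:general}
Let $w$ be any weight, and let $h$ be given by \eqref{eq:h} with $\mu\ge0$. Then
\begin{equation}\label{eq:RQ}
R(\Lambda)\le Q(\Lambda)\le2\sqrt2\,R(\Lambda)
\end{equation}
for every finite $\Lambda$. Consequently, for every $k\ge0$,
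\[
\tfrac12\inf_{|\Lambda|\le k}R(\Lambda)\ \le\ \sigma_{k+1}\ \le\ 2\sqrt2\inf_{|\Lambda|\le k}R(\Lambda).
\]
The factor $\frac12$ may be omitted if $\Gamma_{h,w}$ is compact.
\end{thm}

\begin{proof}
The first inequality in \eqref{eq:RQ} is clear. For the second, suppose that $R=R(\Lambda)$ is finite. We use a device familiar from weighted Hardy inequalities \cite{muck}.

Fix $x\notin\Lambda$ and put $d\nu(z)=\gamma(x,z)^2\,d\varrho(z)$. Let $V_+=\nu([x,\infty))$ and $V_-=\nu((0,x))$, so that $V_++V_-\le R$. For $y\ge x$ outside $\Lambda$, inequality \eqref{eq:sub} gives
\[
V(y):=\nu([y,\infty))\le\gamma(x,y)^2\int_{[y,\infty)}\gamma(y,z)^2\,d\varrho(z)\le R\,\gamma(x,y)^2 .
\]
Also $\nu\{y\ge x:V(y)\le s\}\le\min(s,V_+)$ for all $s>0$. Therefore
\[
\int_{[x,\infty)}\gamma(x,y)\,d\varrho(y)\le\sqrt R\int_{[x,\infty)}V^{-1/2}\,d\nu\le2\sqrt{RV_+}.
\]
The same argument applies on $(0,x)$, and so
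\[
\int\gamma(x,y)\,d\varrho(y)\le2\sqrt R\,\big(\sqrt{V_+}+\sqrt{V_-}\big)\le2\sqrt2\,R .
\]

By Schur's test, the symmetric kernel $\gamma$ defines an operator of norm at most $2\sqrt2R$ on $L^2(\varrho)$. Equivalently, $|K_\Lambda|$ does so on $L^2(\mu)$. Thus, for compactly supported $g\in L^2(\mu)$,
\[
\Big\|\int g(y)P_\Lambda\psi_y\,d\mu(y)\Big\|^2
\le\iint|K_\Lambda(x,y)g(x)g(y)|\,d\mu(x)\,d\mu(y)\le2\sqrt2\,R\,\|g\|^2_{L^2(\mu)} .
\]
Duality now gives \eqref{eq:RQ}. The remaining assertions follow from \eqref{eq:minimax} and Lemma \ref{lem:nodes}.
\end{proof}

\subsection{Regular weights}

We call $w$ \emph{regular} if there are constants $D\ge1$, $a>-1/2$ and $b$ such that
\begin{equation}\label{eq:reg}
D^{-1}\Big(\frac\tau t\Big)^{a}\le\frac{w(\tau)}{w(t)}\le D\Big(\frac\tau t\Big)^{b}\qquad(0<t\le\tau).
\end{equation}
We may suppose that $a\le0$ and that $b$ is a non-negative integer. Examples are $t^\alpha$ and $t^\alpha\log^\kappa(e+t)$ with $\alpha>-1/2$ and $\kappa$ real. No smoothness or monotonicity is required. From now on, implied constants depend only on $a$, $b$ and $D$ unless we say otherwise.

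Write $\langle r\rangle=\max(r,1/r)$ for $r>0$. Inspection of each term of $n_\Lambda$ shows that
\begin{equation}\label{eq:N}
n_\Lambda(y)\le\langle y/x\rangle\,n_\Lambda(x),\qquad
N_\Lambda(y)\le\langle y/x\rangle\,N_\Lambda(x)\qquad(x,y>0).
\end{equation}

For $w=1$ there is the classical identity $K_\Lambda(x,x)=B_\Lambda(x)^2/(2x)$, used in the proof of the M\"untz--Sz\'asz theorem. The next result replaces it. The idea is that the all-pass filter $B_\Lambda$ delays a signal of frequency about $x$ by a time about $n_\Lambda(x)/x$.

\begin{prop}\label{prop:diag}
If $w$ is regular, then for all finite $\Lambda$ and all $x>0$,
\[
K_\Lambda(x,x)\asymp\frac{B_\Lambda(x)^2}{x}\;w\Big(\frac{N_\Lambda(x)}{x}\Big)^2 .
\]
\end{prop}

\begin{proof}
Both sides vanish if $x\in\Lambda$. Otherwise, replacing $w(t)$ by $w(t/x)$ and $\Lambda$ by $\Lambda/x$, we may take $x=1\notin\Lambda$. Write $B=B_\Lambda$, $N=N_\Lambda(1)$, $M=b+1$ and $L=2M+2$. Define
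\[
F(s)=\frac{B(s)s^L}{(1+s)^{2L}},\qquad G(s)=\frac{B(s)s^L}{(1+s)(1-s)^{2L}},
\]
and
\[
f(t)=\frac1{2\pi}\int_{-\infty}^\infty F(iy)e^{iyt}\,dy,\qquad
g(t)=\frac1{2\pi}\int_{-\infty}^\infty G(iy)e^{iyt}\,dy .
\]
We claim that
\begin{equation}\label{eq:claim}
\int_0^\infty\frac{|f|^2}{w^2}\,dt\lesssim\frac1{w(N)^2},\qquad
\int_0^\infty|g|^2w^2\,dt\lesssim w(N)^2 .
\end{equation}

These two bounds imply the proposition. Indeed, $f$ vanishes for $t<0$ and has Laplace transform $F$. So $u=f/w$ satisfies $P_\Lambda u=u$ and $\langle u,\psi_1\rangle=4^{-L}B(1)$, whence
\[
K_\Lambda(1,1)\ge\frac{|\langle u,\psi_1\rangle|^2}{\|u\|^2}\gtrsim B(1)^2w(N)^2 .
\]
On the other hand $B(-1)=1/B(1)$, and closing the contour to the left gives
\[
g(t)=\frac{(-4)^{-L}}{B(1)}\,e^{-t}+\sum_{\lambda\in\Lambda}c_\lambda e^{-\lambda t}\qquad(t>0)
\]
for certain constants $c_\lambda$. Thus $P_\Lambda\psi_1=(-4)^LB(1)P_\Lambda(wg)$, and $K_\Lambda(1,1)\lesssim B(1)^2w(N)^2$.

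To prove \eqref{eq:claim} we use the identity
\begin{equation}\label{eq:modB}
|B(s)|^2=\prod_{\lambda\in\Lambda}\Big(1-\frac{4\lambda\re s}{|s+\lambda|^2}\Big).
\end{equation}

\emph{The range $t\le N$.} Let $s=\xi+iy$ with $\xi>0$. By \eqref{eq:modB}, \eqref{eq:N} and the inequality $\xi\le|s|$,
\[
|B(s)|\le\exp\Big(-\frac{2\xi\,n_\Lambda(|s|)}{|s|}\Big)
\le e^2\exp\Big(-\frac{2\xi N}{\langle|s|\rangle^{2}}\Big)
\lesssim\frac{\langle|s|\rangle^{2M}}{(\xi N)^{M}} .
\]
We have $|F/B|\lesssim\langle|s|\rangle^{-L}$ for all $\xi>0$, and the same bound for $|G/B|$ when $\xi\le1/2$. In these ranges, therefore,
\[
|F(\xi+iy)|,\ |G(\xi+iy)|\ \lesssim\ (\xi N)^{-M}(1+|y|)^{-2}.
\]
By Cauchy's theorem, $F(\xi+iy)$ and $G(\xi+iy)$ are the Fourier transforms of $e^{-\xi t}f(t)$ and $e^{-\xi t}g(t)$. Plancherel's theorem with $\xi=1/T$ gives
\[
\int_0^T|f|^2\,dt\lesssim(T/N)^{2M}\quad(T>0),\qquad
\int_0^T|g|^2\,dt\lesssim(T/N)^{2M}\quad(T\ge2).
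\]
Fourier inversion with $\xi=1/2$ gives $|g|\lesssim N^{-M}$ on $(0,2)$. Since $N\ge1$, it follows that $\int_0^T|g|^2\,dt\lesssim T/N$ for all $T\le N$. We now split $(0,N]$ at the points $2^{-j}N$ and use \eqref{eq:reg}:
\[
\int_0^N\frac{|f|^2}{w^2}\,dt\lesssim\frac1{w(N)^2}\sum_{j\ge0}2^{-2j(M-b)},\qquad
\int_0^N|g|^2w^2\,dt\lesssim w(N)^2\sum_{j\ge0}2^{-j(1+2a)} .
\]
Both series converge.

\emph{The range $t\ge N$.} For real $y\ne0$, consider the disc with centre $iy$ and radius $r=|y|/(4N_\Lambda(|y|))$. On this disc $|s\pm\lambda|\ge(|y|+\lambda)/3$ for every $\lambda>0$. Hence \eqref{eq:modB} gives
\[
|B(s)|^2\le\exp\big(36\,r\,n_\Lambda(|y|)/|y|\big)\le e^9,
\]
and $|F|,|G|\lesssim\langle|y|\rangle^{-L}$ there. Also $1/r\le4N\langle|y|\rangle^2$, by \eqref{eq:N}. Cauchy's estimates now give
\[
|F^{(M)}(iy)|+|G^{(M)}(iy)|\lesssim N^M\langle|y|\rangle^{-2},
\]
and Plancherel's theorem yields
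\[
\int_0^\infty(t/N)^{2M}\big(|f|^2+|g|^2\big)\,dt\lesssim1 .
\]
For $t\ge N$, both $w(t)/w(N)$ and its reciprocal are at most $D(t/N)^M$. This completes the proof of \eqref{eq:claim}.
\end{proof}

We can now prove the main result. Define
\[
W(\Lambda)=\sup_{x>0}\int_{[x,2x)}B_\Lambda(y)^2\;w\Big(\frac{N_\Lambda(y)}{y}\Big)^2\,\frac{d\mu(y)}{y}.
\]

\begin{thm}\label{thm:main}
(i) Let $w$ be regular, and let $h$ be given by \eqref{eq:h} with $\mu\ge0$. Then $Q(\Lambda)\asymp W(\Lambda)$ for every finite $\Lambda$, and
\begin{equation}\label{eq:main}
\sigma_{k+1}(\Gamma_{h,w})\asymp\inf_{|\Lambda|\le k}W(\Lambda)\qquad(k\ge0).
\end{equation}
The constants depend only on those in \eqref{eq:reg}.\\
(ii) Conversely, let $w$ be a weight for which \eqref{eq:main} holds with $k=0$ and $\mu=\delta_y$, uniformly in $y>0$. Then $w$ is regular.
\end{thm}

\begin{proof}
(i) By Proposition \ref{prop:diag}, $W(\Lambda)\asymp\sup_x\varrho([x,2x))$. In view of Theorem \ref{thm:general}, it suffices to compare this supremum with $R(\Lambda)$.

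Let $x$ and $y$ be distinct points outside $\Lambda$. Adjoining $y$ to $\Lambda$ multiplies $N_\Lambda(x)$ by a factor between $1$ and $5/4$. Two applications of Proposition \ref{prop:diag} therefore give
\[
1-\gamma(x,y)^2=\frac{K_{\Lambda\cup\{y\}}(x,x)}{K_\Lambda(x,x)}\asymp\Big(\frac{x-y}{x+y}\Big)^2 .
\]
So there are $\theta<1$ and $\delta>0$, depending only on $a$, $b$ and $D$, such that
\[
\gamma(x,y)\le\theta\ \text{ if }\langle y/x\rangle\ge2,\qquad
\gamma(x,y)^2\ge\tfrac12\ \text{ if }\langle y/x\rangle\le1+\delta .
\]

The second bound gives $\varrho([x,(1+\delta)x))\le2R(\Lambda)$ for all $x>0$. Hence $\varrho([x,2x))\lesssim R(\Lambda)$.

For the opposite inequality, suppose that $\langle y/x\rangle\ge3^j$ with $j\ge1$. Insert $j-1$ points between $x$ and $y$, outside $\Lambda$, so that all consecutive ratios are at least $2$. Then \eqref{eq:sub} gives $\gamma(x,y)\le\theta^j$. For each $j\ge0$, the set $\{y:3^j\le\langle y/x\rangle<3^{j+1}\}$ is covered by four intervals of the form $[z,2z)$. Thus
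\[
R(\Lambda)\le4\sum_{j\ge0}\theta^{2j}\,\sup_{z>0}\varrho([z,2z)).
\]

(ii) Put $\Omega(T)=K(1/T,1/T)$ and $U(T)=\int_0^Tw^2\,dt$. In this part the constants may depend on $w$. The hypothesis says that $\Omega(T)\asymp Tw(T)^2$. Since $\Omega$ is increasing, it follows that $\Omega(T)\lesssim\int_T^{2T}w^2\,dt\le U(2T)$. The definition of $K$ gives $U(2T)\le e^8\Omega(T/2)$ and $U(T)\le e^2\Omega(T)$. Hence
\[
\Omega(T)\lesssim U(2T)\lesssim\Omega(T/2)\lesssim U(T)\lesssim\Omega(T).
\]
Thus $c\le Tw(T)^2/U(T)\le C$ for some $c,C>0$. As $U'=w^2$ almost everywhere, integration gives $(\tau/t)^c\le U(\tau)/U(t)\le(\tau/t)^C$ for $t\le\tau$. Since $w(T)^2\asymp U(T)/T$, we obtain \eqref{eq:reg} with $a=(c-1)/2$.
\end{proof}

Taking $w(t)=t^\alpha$ and using \eqref{eq:N}, we obtain \eqref{eq:power}, and with it \cite[Thm.~2.7]{AP}. The factor $N_\Lambda$ is invisible in the boundedness problem, but it has the following consequence.

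\begin{cor}\label{cor:compact}
Let $w$ be regular, and let $\mu\ge0$ be supported in $[x_-,x_+]$, where $0<x_-<x_+<\infty$. Put
\[
\mathcal B_k=\inf\Big\{\int B_\Lambda^2\,d\mu:\ \Lambda\subset[x_-,x_+],\ |\Lambda|=k\Big\}.
\]
Then $\sigma_{k+1}(\Gamma_{h,w})\asymp w(k+1)^2\mathcal B_k$ for $k\ge0$. In particular,
\[
\sigma_k(\Gamma_{h,w})\asymp w(k)^2\,\sigma_k(\Gamma_{h,1})\qquad(k\ge1).
\]
The constants may depend on $x_\pm$, but not on $\mu$ or $k$.
\end{cor}

\begin{proof}
For these sets $\Lambda$ we have $N_\Lambda\asymp k+1$ on $[x_-,x_+]$. Hence
\[
Q(\Lambda)\asymp W(\Lambda)\asymp w(k+1)^2\int B_\Lambda^2\,d\mu .
\]
Now apply \eqref{eq:minimax} and Lemma \ref{lem:nodes}. For the last assertion, compare with the case $w=1$.
\end{proof}

\subsection{Orthogonal polynomials and model reduction}

If a constant factor in the index is allowed, the minimization in \eqref{eq:main} can be carried out one dyadic interval at a time. For $j\in\mathbb Z$ and $l\ge0$, put $I_j=[2^j,2^{j+1})$ and
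\[
\beta_{j,l}=\min_\pi\int_{I_j}\pi(2^{-j}y)^2\,d\mu(y),\qquad
m_{j,l}=2^{-j}w(2^{-j})^2\beta_{j,l},
\]
where $\pi$ ranges over the real monic polynomials of degree $l$. Thus $\beta_{j,0}=\mu(I_j)$, and each non-zero $\beta_{j,l}$ with $l\ge1$ is a ratio of two moment determinants. Multiplying $\pi(z)$ by $z-3/2$ shows that
\begin{equation}\label{eq:quarter}
\beta_{j,l+1}\le\tfrac14\beta_{j,l}.
\end{equation}
Let $m_1^*\ge m_2^*\ge\cdots$ be the decreasing rearrangement of the array $(m_{j,l})$. By \eqref{eq:quarter},
\begin{equation}\label{eq:rearr}
m^*_{k+1}=\inf\Big\{\sup_jm_{j,l_j}:\ l_j\ge0,\ \sum_jl_j\le k\Big\}.
\end{equation}

\begin{thm}\label{thm:poly}
Let $w$ be regular and $\mu\ge0$. There is an absolute integer $A$ (for instance, $A=176$) such that
\[
m^*_{Ak+1}\lesssim\sigma_{k+1}(\Gamma_{h,w})\lesssim m^*_{k+1}\qquad(k\ge0).
\]
\end{thm}

\begin{proof}
For given $j$ write $x=2^j$ and $n=n_\Lambda(x)$. By \eqref{eq:reg} and \eqref{eq:N}, we have $W(\Lambda)\asymp\sup_jW_j$, where
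\[
W_j=\frac1x\,w\Big(\frac{1+n}{x}\Big)^2\int_{I_j}B_\Lambda^2\,d\mu .
\]

For the upper bound, take integers $l_j\ge0$ with $\sum_jl_j\le k$. Without changing $m_{j,l_j}$, we may suppose that the support of $\mu|_{I_j}$ has at least $l_j$ points. The minimizer $\pi_j$ for $\beta_{j,l_j}$ is then an orthogonal polynomial, and $\pi_j(2^{-j}y)$ has $l_j$ simple zeros in $I_j$ \cite[Chap.~1]{gautschi}. Let $\Lambda$ consist of all these zeros.

Let $y\in I_j$. The factor of $B_\Lambda(y)^2$ belonging to $\lambda\in I_j$ is at most $\frac14(y/x-\lambda/x)^2$. Every other factor equals $1-4y\lambda/(y+\lambda)^2$, which is at most $\exp(-x\lambda/(x+\lambda)^2)$ by \eqref{eq:N}. Since $1/4$ is also at most this exponential,
\[
B_\Lambda(y)^2\le e^{-n}\pi_j(y/x)^2 .
\]
Hence $W_j\le D^2(1+n)^{2b}e^{-n}m_{j,l_j}\lesssim m_{j,l_j}$. Now use \eqref{eq:main} and \eqref{eq:rearr}.

For the lower bound, let $\Lambda$ be any set of at most $k$ points. Let $l$ be the number of its points in $[x/2,4x]$. Each contributes at least $4/25$ to $n$, so $l\le7n$. For $y\in I_j$, each contributes to $B_\Lambda(y)^2$ a factor of at least $\frac1{36}(y/x-\lambda/x)^2$. Any other point contributes $1-u$, where
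\[
u=\frac{4y\lambda}{(y+\lambda)^2}\le\min\Big(\frac89,\ \frac{8x\lambda}{(x+\lambda)^2}\Big).
\]
As $1-u\ge e^{-3u}$ on $[0,8/9]$, the product of these remaining factors is at least $e^{-24n}$. Moreover, \eqref{eq:reg} gives $w((1+n)/x)^2\ge D^{-2}e^{-n}w(1/x)^2$. Using \eqref{eq:quarter}, we find that
\[
D^2W_j\ge36^{-l}e^{-25n}m_{j,l}\ge4^{-37n}m_{j,l}\ge\tfrac14m_{j,l_j},
\]
where $l_j=l+\lfloor37n\rfloor\le44\,n_\Lambda(2^j)$. Finally,
\[
\sum_jn_\Lambda(2^j)\le\sum_{\lambda\in\Lambda}\sum_j\langle2^j/\lambda\rangle^{-1}\le4k .
\]
So $\sum_jl_j\le176k$, and $W(\Lambda)\gtrsim m^*_{176k+1}$ by \eqref{eq:rearr}.
\end{proof}

For power weights, the next corollary contains the nuclearity and Hilbert--Schmidt criteria of \cite{AP} for positive measures, and is of the type found in \cite{luecking,JP}.

\begin{cor}\label{cor:schatten}
Let $w$ be regular and $\mu\ge0$. Then $\Gamma_{h,w}$ is compact if and only if $m_{j,0}\to0$ as $|j|\to\infty$. For $0<p<\infty$,
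\[
\sum_{k\ge1}\sigma_k^p\asymp\sum_{j\in\mathbb Z}\big(2^{-j}w(2^{-j})^2\mu(I_j)\big)^p,
\]
with constants depending also on $p$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:poly}, $\sigma_k\to0$ if and only if $m_k^*\to0$, and $\sum_k\sigma_k^p\asymp\sum_{j,l}m_{j,l}^p$. Now apply \eqref{eq:quarter}.
\end{proof}

A system of degree at most $k$ has a weighted Hankel operator of rank at most $k$. Its distance from $\Gamma_{h,w}$ is therefore at least $\sigma_{k+1}$ in operator norm, and at least $(\sum_{i>k}\sigma_i^2)^{1/2}$ in Hilbert--Schmidt norm. For $w=1$ the first bound is attained \cite{AAK}. For $\Theta$ the second is the lower bound for $L^2$ model reduction in \cite{GLP}, since $\|\Theta\|_{HS}=\|h\|_2$.

We show that both bounds are attained up to constants by a single model of proportional degree. The construction is Gaussian quadrature on dyadic intervals, a known method of producing exponential sums (see, e.g., \cite{li}). The point is that Theorem \ref{thm:poly} tells us how to distribute the nodes.

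\begin{thm}\label{thm:reduce}
Let $w$ be regular, $\mu\ge0$ and $\Gamma_{h,w}$ compact. For each $k\ge0$ there is a sum $h_k$ of at most $2Ak$ decaying exponentials, with positive coefficients, such that $0\le h_k\le h$ and
\[
\|\Gamma_{h,w}-\Gamma_{h_k,w}\|\lesssim\sigma_{k+1},\qquad
\|\Gamma_{h,w}-\Gamma_{h_k,w}\|_{HS}^2\lesssim\sum_{i>k}\sigma_i^2 .
\]
\end{thm}

\begin{proof}
Choose $l_j$ so that the numbers $m_{j,l}$ with $l<l_j$ are the $Ak$ largest entries of the array, or all its non-zero entries if there are fewer. This is possible by Corollary \ref{cor:schatten} and \eqref{eq:quarter}. Theorem \ref{thm:poly} gives
\begin{equation}\label{eq:rest}
\sup_jm_{j,l_j}\lesssim\sigma_{k+1},\qquad
\sum_jm_{j,l_j}^2\le A\sum_{i\ge k}(m^*_{Ai+1})^2\lesssim\sum_{i>k}\sigma_i^2 .
\end{equation}

Put $x=2^j$ and $r=2l_j$. If the support of $\mu|_{I_j}$ has at most $r$ points, let $\mu_j=\mu|_{I_j}$. Otherwise let $\mu_j$ be the $r$-point Gaussian quadrature measure for $\mu|_{I_j}$, taken to be zero if $r=0$. It is positive and carried by $I_j$. Markov's remainder formula \cite[Sec.~1.4]{gautschi} states that, for smooth real $\varphi$,
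\[
\int_{I_j}\varphi\,d\mu-\int\varphi\,d\mu_j=\frac{\varphi^{(2r)}(\xi)}{(2r)!}\,x^{2r}\beta_{j,r}
\quad\text{for some }\xi\in[x,2x].
\]
For $\varphi(y)=e^{-yt}$ the remainder is non-negative, and is at most
\[
\frac{(xt)^{2r}}{(2r)!}e^{-xt}\beta_{j,r}
\le\Big(\frac43\Big)^{4l_j}e^{-xt/4}\,4^{-l_j}\beta_{j,l_j}
\le\beta_{j,l_j}e^{-xt/4}.
\]

Let $h_k$ be the Laplace transform of $\sum_j\mu_j$, which has at most $2Ak$ atoms. Then $0\le h-h_k\le\tilde h$, where $\tilde h$ is the Laplace transform of $\sum_j\beta_{j,l_j}\delta_{2^{j-2}}$. Apply Theorem \ref{thm:main} with $k=0$, and Corollary \ref{cor:schatten} with $p=2$, to this last measure. They give
\[
\|\Gamma_{\tilde h,w}\|\lesssim\sup_jm_{j,l_j},\qquad
\|\Gamma_{\tilde h,w}\|_{HS}^2\lesssim\sum_jm_{j,l_j}^2 .
\]
Both norms are monotone under pointwise domination of non-negative kernels, so \eqref{eq:rest} completes the proof.
\end{proof}

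\begin{ex}{\rm
(i) Let $w(t)=t^\alpha$ with $\alpha>-1/2$, and let $d\mu(x)=x^{\kappa-1}\,dx$ on $(0,1)$ with $\kappa>1+2\alpha$. The monic Legendre polynomials on $[1,2]$ have squared norms comparable to $16^{-l}$. Hence
\[
m_{j,l}\asymp2^{j(\kappa-1-2\alpha)}16^{-l}\qquad(j<0),
\]
with constants depending on $\kappa$, while $m_{j,l}=0$ for $j\ge0$. For small $\varepsilon$, the number of entries exceeding $\varepsilon$ is comparable to $\log^2(1/\varepsilon)$. Therefore $\log(1/\sigma_k)\asymp\sqrt k$ for large $k$. The Schatten criteria cannot detect this rate.\\

(ii) Let $\mu\ge0$ be any measure with infinite support contained in $[x_-,x_+]\subset(0,\infty)$, and allow constants to depend on $x_\pm$. By Corollary \ref{cor:compact}, the Glover and Hankel singular values are related by
\[
\sigma_k(\Theta)\asymp k^{-1/2}\sigma_k(\Gamma_{h,1}).
\]
Adjoining a point to $\Lambda$ shows that $\mathcal B_{k+1}\le\big(\frac{x_+-x_-}{x_++x_-}\big)^2\mathcal B_k$. Hence
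\[
\sum_{i>k}\sigma_i(\Theta)^2\asymp\frac{\mathcal B_k^2}{k+1}.
\]

Now let $g\in L^2(0,\infty)$ be the impulse response of any system of degree at most $k$, with poles $-z_i$ listed with multiplicity. Let $\tilde B(s)=\prod_i(s-z_i)/(s+\bar z_i)$, and let $\varphi$ have Laplace transform $\tilde B(s)\overline{\tilde B(\bar s)}/(s+1)$. Then $\|\varphi\|_2=2^{-1/2}$ and $\int g\varphi\,dt=0$, so
\[
\|h-g\|_2\ge\int h\varphi\,dt=\int\frac{|\tilde B(y)|^2}{1+y}\,d\mu(y)\ge\frac{\mathcal B_k}{1+x_+}.
\]
For the last step, note that $|\tilde B|$ does not increase on $[x_-,x_+]$ when $z_i$ is replaced by the point of that interval nearest to $|z_i|$, or when further zeros are added; repeated zeros are handled by continuity. We conclude that
\[
\|h-g\|_2\gtrsim\sqrt{k+1}\,\Big(\sum_{i>k}\sigma_i(\Theta)^2\Big)^{1/2}.
\]
So the lower bound of \cite{GLP} falls short by a factor of order at least $\sqrt k$ for all these systems. In particular, the degree $2Ak$ in the Hilbert--Schmidt estimate of Theorem \ref{thm:reduce} cannot be replaced by $k$.}
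\end{ex}

\begin{rem}
All the results above require $\mu$ to be positive and carried by the real half-line. For the more general measures of \cite{AP}, cancellation can lower the rank. For example, normalized arc length on a small circle about $1$ gives $h(t)=e^{-t}$, and hence an operator of rank one. We make no claim for such measures, and have not tried to optimize the constants $2\sqrt2$ and $A$.
\end{rem}

\end{document}
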